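# There is no quantile projection for multi-dimensional rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile methods in distributional reinforcement learning rest on a projection onto $m$ equally weighted particles that is non-expansive in a Wasserstein distance. We show that it has no counterpart for vector rewards. In dimension $d\ge2$, every projection onto $m$ particles has $W_p$-Lipschitz constant $\Omega(m^{1-1/p})$, and $\Omega(\log m)$ when $p=1$. More generally, no sufficiently accurate map into particles is non-expansive in any $W_p$, however many particles it uses. At error $\epsilon$, the best constant in $W_1$ is $\Theta(\log(1/\epsilon))$, with or without randomization, and for $p\ge2$ it is polynomial in $1/\epsilon$. A deterministic algorithm attains the $W_1$ bound together with the optimal error $m^{-1/d}$. It yields a multi-step particle Bellman operator with a unique fixed point.

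## 1 Introduction

Distributional reinforcement learning estimates the law of the discounted return [1, 2]. Since a Bellman update enlarges the support of a distribution, each update is followed by a projection onto a finite representation. The standard convergence proof has two parts: the Bellman operator contracts, and the projection does not expand. For scalar rewards, the quantile projection supplies the second part. It returns $m$ equally weighted particles and is non-expansive in $W_\infty$ [3]. This fact underlies the theory of quantile dynamic programming and temporal-difference learning [4].

The first part extends to vector rewards. The Bellman operator is a Wasserstein contraction in Euclidean space [5] and in separable Banach spaces [6]. Particles are also a common representation in this setting, where they are fitted with kernel, Sinkhorn, sliced or score-based methods [5, 7, 8, 9].

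The second part has been missing. Wiltzer et al. [10] point out that the maximum mean discrepancy projection onto particles is neither unique nor non-expansive, so that even the existence of a fixed point is unclear. They obtain high-probability error bounds by random resampling, and convergence to a fixed point by using weighted atoms on a fixed support. Later finite-iteration theory also uses a fixed support [11]. This leaves a basic question: *does any accurate particle projection in dimension two or more share the non-expansiveness of the quantile projection?* The same issue arises in particle filtering, where sorting gives continuous resampling on the line [12] and regularized transport is used in higher dimensions [13].

We answer the question negatively for every $W_p$, and we determine the optimal Lipschitz constant in $W_1$ up to a constant factor. The lower bounds assume nothing about how the particles are computed.

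The closest earlier obstructions concern embedding the planar Wasserstein metric into $L_1$ [14] and coupling many distributions simultaneously [15]. They apply when each particle carries a fixed label. They do not apply here, because the Wasserstein distance may rematch the particles for every pair of inputs.

Our proofs draw on several classical ideas:

- The bound for projections uses the nonexistence of a continuous symmetric mean on the circle [16].
- The $W_1$ lower bound linearizes by averaging derivatives, as in [17]. The resulting linear obstruction is related to Kislyakov's theorem [18] and to lower bounds for oblivious routing on grids [19].
- The algorithm uses a multiscale decomposition like those of [20, 21].

Section 2 fixes notation. Section 3 states the results and the algorithm, Section 4 proves them, and Section 5 describes what remains open.

## 2 Setting

Let $Q=[-1,1]^d$ with the Euclidean norm, and let $\mathcal P(Q)$ be the Borel probability measures on $Q$. Write $W_p$ for the $p$-Wasserstein distance, $1\le p\le\infty$, and $\lambda_\#\mu$ for the law of $\lambda X$ when $X\sim\mu$. The set of $m$-particle distributions is
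$$\mathcal E_m=\Big\{\frac1m\sum_{i=1}^m\delta_{x_i}:x_i\in\mathbb R^d\Big\}.$$
On $\mathcal E_m$, each $W_p$ is attained by a matching of particles, so these metrics are all equivalent for fixed $m$.

A *particle map* is any map $\Pi:\mathcal P(Q)\to\mathcal E_m$. It is a *projection* if it fixes every element of $\mathcal E_m\cap\mathcal P(Q)$. Define
$$\operatorname{err}(\Pi)=\sup_\mu W_1(\Pi\mu,\mu),\qquad \operatorname{Lip}_p(\Pi)=\sup_{\mu\ne\nu}\frac{W_p(\Pi\mu,\Pi\nu)}{W_p(\mu,\nu)}.$$
Error is measured in $W_1$, the weakest of these distances. A *randomized* particle map is a jointly measurable function of $\mu$ and a random seed shared by all inputs. For such a map, $\operatorname{err}$ and $\operatorname{Lip}_1$ are defined with expectations inside the suprema.

Consider a finite Markov decision process under a fixed policy, with discount $\gamma\in(0,1)$ and rewards normalized to lie in $(1-\gamma)Q$. Let $\eta$ assign a distribution in $\mathcal P(Q)$ to each state. The distributional Bellman operator is
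$$(\mathcal T\eta)(s)=\operatorname{Law}(R+\gamma Z'),$$
where $(R,S')$ is a transition from $s$ and, given that transition, $Z'\sim\eta(S')$. It is a $\gamma$-contraction in $\bar W_p=\max_sW_p$ [5, 6], and its fixed point $\eta^*$ is the return distribution. Particle dynamic programming iterates $\Pi\mathcal T$, with $\Pi$ applied at each state.

**Example 1.** Let $d=1$, and place particle $i$ at the mean of the quantile function of $\mu$ over $[(i-1)/m,i/m]$. This is a projection with error at most $2/m$. It acts on quantile functions as a conditional expectation, so it is non-expansive in every $W_p$.

## 3 Method

### 3.1 Limits of particle approximation

Throughout this section $d\ge2$. We begin with projections.

**Theorem 3.1.** *Every projection $\Pi$ onto $\mathcal E_m$ satisfies*
$$\operatorname{Lip}_p(\Pi)\ge\frac2\pi\,m^{1-1/p}\quad(1\le p\le\infty),\qquad \operatorname{Lip}_1(\Pi)\ge c\log m,$$
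*where $c>0$ is universal. Moreover, consider the two-state process with zero reward and all transition probabilities $1/2$. Even when restricted to $m$-particle inputs, $\Pi\mathcal T$ has $\bar W_p$-Lipschitz constant at least $\frac{2\gamma}{\pi}m^{1-1/p}$.*

One could try to avoid this by asking only for accuracy and using a very large number of particles. The next theorem excludes that, since its bounds do not depend on $m$.

Let $h_p$ be the norm of $f\mapsto f-\int f$ on $L_p[0,1]$. Then $h_p>1$ for $1<p<2$. Indeed, let $f$ equal $2$ on a third of the interval and $-1$ elsewhere. It has mean zero, and the derivative of $\|f+a\|_p^p$ at $a=0$ is $p(2^{p-1}-2)/3\neq0$.

**Theorem 3.2.** *There are universal $c,\epsilon_0>0$ such that the following hold for every $m$ and every particle map with $\operatorname{err}(\Pi)\le\epsilon\le\epsilon_0$.*

*(i) $\operatorname{Lip}_1(\Pi)\ge c\log(1/\epsilon)$, even if $\Pi$ is randomized.*

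*(ii) For $1<p<2$, $\operatorname{Lip}_p(\Pi)\ge h_p-o(1)$ as $\epsilon\to0$, uniformly in $m$ and $\Pi$.*

*(iii) For $2\le p\le\infty$ and $b=1-1/p$, $\operatorname{Lip}_p(\Pi)\ge c\,\epsilon^{-2b^2/(2b+1)}$.*

Part (iii) gives $\epsilon^{-1/4}$ in $W_2$ and $\epsilon^{-2/3}$ in $W_\infty$.

The bounds also transfer to sliced distances. For $p<\infty$, let $SW_p$ be the $L_p$ norm, over a uniform unit vector $\sigma$, of the $W_p$ distance between the marginals in direction $\sigma$. Let $MW_p$ be the supremum over $\sigma$, and put $c_{d,p}=(E|\sigma_1|^p)^{1/p}$.

**Proposition 3.3.** *If a particle map $\Pi$ is $L$-Lipschitz in $SW_p$, then $\operatorname{Lip}_p(\Pi)\le L$. If it is $L$-Lipschitz in $MW_p$, then $\operatorname{Lip}_p(\Pi)\le L/c_{d,p}$.*

### 3.2 Algorithm based on a multiscale flow

We now match Theorem 3.2(i). The algorithm sends $m$ units of mass from the origin through successively finer grids. Each node holds back a bounded amount, which leaves room to round the flow continuously.

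Fix $J\ge1$. Let $G_0$ consist of a root $o$ at the origin, with $h_o\equiv1$. For $1\le j\le J$, let
$$G_j=2^{-j}\mathbb Z^d\cap Q,\qquad h_v(x)=\prod_{l=1}^d\big(1-2^j|x_l-v_l|\big)_+\quad(v\in G_j).$$
At each level the functions $h_v$ sum to one on $Q$. Nodes at different levels are regarded as distinct.

Let $E_j$ be the set of directed edges $e=(u,v)\in G_{j-1}\times G_j$ with $h_uh_v\not\equiv0$ on $Q$. Such an edge has length $|e|\le2\sqrt d\,2^{-j}$. Every node has total degree at most $\kappa=5^d+3^d$. Write $\{g\}$ for the fractional part of $g$.

> **Algorithm 1.** *Input:* $\mu\in\mathcal P(Q)$, $m$, $J$.
>
> 1. For every edge $e=(u,v)$ and node $v$, compute $f_e=m\int h_uh_v\,d\mu$ and $M_v=m\int h_v\,d\mu$.
> 2. Set $I_o=m$. For $j=1,\dots,J$, with the convention $0/0=0$, set
> $$g_e=f_e\,\frac{(I_u-\kappa)_+}{M_u}\quad\big(e=(u,v)\in E_j\big),\qquad I_v=\sum_{e\text{ into }v}g_e\quad(v\in G_j).$$
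> 3. On each edge $e=(u,v)$ with $g_e\notin\mathbb Z$, place one particle at $u+\{g_e\}(v-u)$.
> 4. At each node $v$, place $m1\{v=o\}+\sum_{e\text{ into }v}\lfloor g_e\rfloor-\sum_{e\text{ out of }v}\lceil g_e\rceil$ particles.

**Theorem 3.4.** *If $m\ge2^{Jd}$, Algorithm 1 defines a particle map with all particles in $Q$ and*
$$\operatorname{err}(\Pi)\le C_d2^{-J},\qquad\operatorname{Lip}_1(\Pi)\le C_dJ.$$

With $J=\lfloor d^{-1}\log_2m\rfloor$, the error is $O(m^{-1/d})$ and the Lipschitz constant is $O(\log m)$. This error is optimal, since $m$ atoms cannot approximate the uniform distribution at a better rate. For fixed $d$, an input with $n$ atoms takes $O(n\log m+m)$ arithmetic operations.

On $\mathcal E_m$ we have $W_p\le m^{1-1/p}W_1$, so the same map has $\operatorname{Lip}_p(\Pi)=O(m^{1-1/p}\log m)$. Together with Theorem 3.2(iii), this shows that the optimal constant is $\epsilon^{-\Theta(1)}$ for $p\ge2$.

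The $W_1$ bounds determine how many Bellman steps are needed between applications of $\Pi$. The number is $(\log\log(1/\epsilon)+O(1))/\log(1/\gamma)$, rounded up.

**Corollary 3.5.** *(a) Let $m\ge2^d$, and let $\Pi$ be Algorithm 1 with $J=\lfloor d^{-1}\log_2m\rfloor$. There is $c_d>0$ such that, if $\gamma^\ell\le c_d/\log m$, then $\Pi\mathcal T^\ell$ is a $1/2$-contraction in $\bar W_1$. Its unique fixed point has $m$ particles per state and lies within $C_dm^{-1/d}$ of $\eta^*$.*

*(b) Let $\Pi$ be any particle map with $\operatorname{err}(\Pi)\le\epsilon\le\epsilon_0^2$. If $\Pi\mathcal T^\ell$ is $W_1$-non-expansive on $\mathcal P(Q)$ for the one-state process with zero reward, then $\gamma^\ell\le C/\log(1/\epsilon)$.*

## 4 Theory

To bound $\operatorname{Lip}_p(\Pi)$ from below, we may assume $d=2$ and $\operatorname{Lip}_p(\Pi)<\infty$. Indeed, restrict the inputs to the first two coordinates and project the output particles onto that plane. This increases neither the error nor the Lipschitz constant, and it preserves the projection property.

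### 4.1 A Topological Obstruction for Projections

*Proof of Theorem 3.1.* Identify the first two coordinates with $\mathbb C$. For $a\in\mathbb R$, let $\rho_a$ be uniform on the $m$ roots of $z^m=e^{ia}$. Then $\rho_a$ is $2\pi$-periodic in $a$, and $W_p(\rho_a,\rho_{a'})\le|a-a'|/m$. Define
$$F(a,a')=\Pi\Big(\lambda_\#\frac{\rho_a+\rho_{a'}}2\Big),$$
with $\lambda=1$ for the claim about $\Pi$ and $\lambda=\gamma$ for the claim about $\Pi\mathcal T$. In either case we may assume the relevant Lipschitz constant is finite, so $F$ is continuous.

Let $q(a,a')$ be the product of the particles of $F(a,a')$, viewed as complex numbers. This is a continuous symmetric function on the torus. Since $\Pi$ is a projection,
$$q(a,a)=(-1)^{m+1}\lambda^me^{ia}.$$
Suppose $q$ never vanishes. By symmetry its winding numbers in the two variables agree, so its winding number along the diagonal is even. The display shows that this number is one, a contradiction.

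Hence some $F(a,a')$ has a particle whose first two coordinates are zero. By periodicity we may take $|a-a'|\le\pi$. Put $\bar a=(a+a')/2$. Both $\rho_a$ and $\rho_{a'}$, and therefore their mixture, are within $\pi/(2m)$ of $\rho_{\bar a}$. On the other hand, $F(\bar a,\bar a)$ is supported on the circle of radius $\lambda$, so
$$W_p\big(F(a,a'),F(\bar a,\bar a)\big)\ge\lambda m^{-1/p}.$$
Taking the ratio proves both polynomial bounds.

For the logarithmic bound, let $L=\operatorname{Lip}_1(\Pi)\ge1$. By Theorem 3.4, every planar $\mu$ is within $Cm^{-1/2}$ of a distribution fixed by $\Pi$. Thus $\operatorname{err}(\Pi)\le(1+L)Cm^{-1/2}$. For large $m$, either $L\ge m^{1/4}$ or Theorem 3.2(i) applies with $\epsilon=2Cm^{-1/4}$. Small $m$ are covered by $L\ge1$. The proofs of Theorems 3.2 and 3.4 do not use the present theorem. ∎

### 4.2 The Logarithmic Lower Bound

We use the structure theorem for functions of bounded variation with finitely many values [22, Section 4.4].

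**Theorem 4.1.** *Let $u$ be a function of bounded variation on an open subset of $\mathbb R^N$, taking values in a finite subset $Y$ of a finite-dimensional vector space. Then*
$$Du=(u^+-u^-)\otimes\mathbf n\;\mathcal H,$$
*where $\mathcal H$ is $(N-1)$-dimensional Hausdorff measure on the jump set, $\mathbf n$ is a measurable unit normal, and $u^\pm\in Y$ are the one-sided values.*

The idea is to extract from $\Pi$ a flow for each grid edge, in such a way that the flows around any closed loop sum to zero. This cancellation forces a typical edge to send flow to every distance scale.

*Proof of Theorem 3.2(i).* Let $L=\operatorname{Lip}_1(\Pi)$.

**Step 1: finitely many outputs.** Project all output particles onto $Q$. Then replace each particle $x$ by $\epsilon\lfloor x/\epsilon+\xi\rfloor$, coordinatewise. Here $\xi$ is independent, uniform on $[0,1]^2$, and shared by all particles and inputs. This rounding preserves each coordinate distance in expectation and moves a particle by at most $\sqrt2\,\epsilon$. The new map, still denoted $\Pi$, has finitely many values, error at most $3\epsilon$, and Lipschitz constant at most $2L$.

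Its values lie in a finite-dimensional space of signed measures. Give this space the norm $\sup\{\int\varphi\,d\mu:\operatorname{Lip}\varphi\le1,\ |\varphi(0)|\le1\}$, which induces $W_1$ on probability measures.

**Step 2: linearization.** Let $n=4\cdot64^K$, with $K$ chosen below. Let $G=n^{-1}\mathbb Z^2\cap Q$ and $N=|G|\le9n^2$. For $t\in(0,1/N)^G$, set
$$\mu_t=\delta_0+\sum_{z\in G}t_z(\delta_z-\delta_0),\qquad u(t)=\Pi\mu_t.$$
Choose a smooth product probability density $w$, compactly supported in this cube, with $\int|\partial_zw|\le4N$ for every $z$.

Write $\mathbf e_z$ for the coordinate vectors. For a grid edge $e=(x,y)$, define the random variables
$$V_e=\liminf_{k\to\infty}k\int w(t)\,W_1\Big(u\big(t+\tfrac{\mathbf e_y-\mathbf e_x}k\big),u(t)\Big)dt,\qquad \Delta=\sum_{z\in G}\int|\partial_zw|\,W_1(u(t),\mu_t)\,dt.$$
By Fatou's lemma and Fubini's theorem,
$$EV_e\le2L/n,\qquad E\Delta\le12N^2\epsilon.\tag{1}$$
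The same use of Fatou's lemma in the coordinate directions shows that $u$ almost surely has bounded variation on a neighborhood of the support of $w$. Fix such an outcome and apply Theorem 4.1.

For each ordered pair $(\alpha,\beta)$ of output values, fix a $W_1$-optimal matching $(x_i,y_i)$. For a smooth compactly supported vector field $A$, let
$$[A;\alpha,\beta]=\frac1m\sum_i\int_{[x_i,y_i]}A\cdot dl.$$
This is at most $\|A\|_\infty W_1(\alpha,\beta)$ in absolute value, and it equals $\int\varphi\,d(\beta-\alpha)$ when $A=\nabla\varphi$. Define the linear functionals
$$\mathcal J_z(A)=\int w\,[A;u^-,u^+]\,\mathbf n_z\,d\mathcal H,\qquad\mathcal J_e=\mathcal J_y-\mathcal J_x.$$
Difference quotients converge to the directional derivative as distributions, and weighted total variation is lower semicontinuous. Therefore
$$|\mathcal J_e(A)|\le\|A\|_\infty\int w\,W_1(u^-,u^+)\,|\mathbf n_y-\mathbf n_x|\,d\mathcal H\le\|A\|_\infty V_e.\tag{2}$$
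Also,
$$\mathcal J_z(\nabla\varphi)=-\int\partial_zw(t)\Big(\int\varphi\,du(t)\Big)dt.$$
With $\mu_t$ in place of $u(t)$, the right side equals $\varphi(z)-\varphi(0)$. Hence
$$\big|\mathcal J_e(\nabla\varphi)-(\varphi(y)-\varphi(x))\big|\le2\|\nabla\varphi\|_\infty\Delta.\tag{3}$$

**Step 3: one loop.** Take $r\in\{64^{-1},\dots,64^{-K}\}$ and $a\in G\cap[-\frac12,\frac12]^2$. Let $\Gamma$ be the counterclockwise boundary of $a+[-r,r]^2$. It consists of $8rn$ grid edges, each of length at most $r/4$.

Let $\theta_a$ be the polar angle about $a$. Fix smooth cutoffs with values in $[0,1]$ as follows. The function $\chi$ equals one on $[\frac12,2]$ and is supported in $[\frac14,3]$. The function $\psi$ equals one on $[0,\frac14]$ and is supported in $[0,\frac12)$. For $e=(x,y)\in\Gamma$, set
$$A(v)=r\,\chi\Big(\frac{|v-a|}r\Big)\nabla\theta_a(v),\qquad\varphi_e(v)=r\,\psi\Big(\frac{|v-x|}r\Big)\big(\theta_a(v)-\theta_a(x)\big),$$
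using a smooth branch of $\theta_a$ on the ball of radius $r/2$ about $x$. Let $B_e=\nabla\varphi_e-A$.

Both $\nabla\varphi_e$ and $B_e$ are bounded by a universal constant $C$. The field $B_e$ vanishes within distance $r/4$ of $x$ and beyond distance $5r$. It is therefore supported in the annulus with radii $r/8$ and $6r$ about the midpoint of $e$.

By telescoping, $\sum_{e\in\Gamma}\mathcal J_e(A)=0$. The increments $\varphi_e(y)-\varphi_e(x)$, however, sum to $2\pi r$. By (3),
$$\frac1{8rn}\sum_{e\in\Gamma}\mathcal J_e(B_e)\ge\frac\pi{4n}-2C\Delta.\tag{4}$$

**Step 4: all scales.** Sum (4) over the $K$ radii and the $(n+1)^2$ centers. Fix one orientation of each grid edge and collect the terms belonging to it. Reversing an edge only changes the sign of $\mathcal J_e$.

An edge lies on at most $4rn$ loops of radius $r$. The annuli for different radii are disjoint, because $6/64<1/8$. So the total test field attached to each edge is bounded by $C$, and (2) gives
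$$K(n+1)^2\Big(\frac\pi{4n}-2C\Delta\Big)\le C\sum_eV_e.$$
There are at most $12n^2$ edges. Take expectations and use (1). If $n^5\epsilon$ is below a sufficiently small universal constant, the expected bracket is at least $1/(2n)$, and hence $K\le48CL$. For small $\epsilon$, the largest admissible $K$ is at least $c\log(1/\epsilon)$. ∎

### 4.3 Lower Bounds for Higher-Order Wasserstein Distances

The set $\mathcal E_m$ is Almgren's space of unordered $m$-tuples. We use its versions of Rademacher's theorem [23, Theorem 1.13] and Stokes' theorem [24, Theorem 2.1].

**Theorem 4.2.** *Let $F$ be a Lipschitz map from a box in $\mathbb R^N$ into planar $\mathcal E_m$.*

*(a) For almost every $t$, writing $F(t)=\frac1m\sum_i\delta_{x_i}$, there are linear maps $D_i:\mathbb R^N\to\mathbb R^2$ such that*
$$W_\infty\Big(F(t+v),\frac1m\sum_i\delta_{x_i+D_iv}\Big)=o(|v|).$$
*We write $\partial_jx_i=D_i\mathbf e_j$.*

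*(b) If the box is $[0,1]^2$ and $A$ is a smooth vector field, then*
$$\oint\frac1m\sum_iA(x_i)\cdot\dot x_i=\iint\frac1m\sum_i\operatorname{curl}A(x_i)\det(\partial_1x_i,\partial_2x_i),$$
*where $\dot x_i$ is the derivative of the restriction of $F$ to the boundary.*

Part (a) gives the usual chain rule for $\int\varphi\,dF(t)$ when $\varphi$ is $C^1$. It also gives
$$\Big(\frac1m\sum_i|D_iv|^p\Big)^{1/p}=\lim_{s\to0}\frac{W_p(F(t+sv),F(t))}{|s|},\tag{5}$$
with a maximum on the left when $p=\infty$. This holds because, for small $s$, the atom of $F(t)$ nearest to $x_i+sD_iv$ is $x_i$.

Below, $L=\operatorname{Lip}_p(\Pi)$ and $\theta$ is the polar angle about the origin.

*Proof of Theorem 3.2(ii).* Integrals and norms on the unit circle use $d\theta/2\pi$. Fix a real number $a$ and a nonzero real trigonometric polynomial $f$ with mean zero and degree less than $N$. Its rotations $f_j(\theta)=f(\theta-2\pi j/N)$, $1\le j\le N$, sum to zero.

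For small $\epsilon$ and $t\in[-\sqrt\epsilon,\sqrt\epsilon]^N$, let $\mu_t$ have density
$$\rho_t=1-\sum_jt_jf_j'=1+o(1)$$
on the circle, and put $F(t)=\Pi\mu_t$.

Since $\partial_{t_j}\rho_t+\partial_\theta(f_j+a)=0$, the flow with velocity $(f_j+a)/\rho_t$ transports $\mu_t$ as $t_j$ varies. Thus $F$ is Lipschitz, and (5) gives
$$\Big(\frac1m\sum_i|\partial_jx_i|^p\Big)^{1/p}\le(1+o(1))\,L\,\|f+a\|_p.\tag{6}$$
Moreover, $F$ is constant in the direction $(1,\dots,1)$. By (5), $\sum_j\partial_jx_i=0$ for every $i$.

Let $g=\operatorname{sign}(f)|f|^{p-1}$, with mean $\bar g$. Let $H$ be a periodic antiderivative of $g-\bar g$, and let $g_j,H_j$ be the rotations of $g,H$. Choose a smooth compactly supported radial function $\chi$ that equals one near the unit circle and zero near the origin. Set
$$A_j=\bar g\,\chi\nabla\theta+\nabla(\chi H_j).$$
The first term does not depend on $j$, so it cancels in the following sum:
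$$\sum_j\frac1m\sum_iA_j(x_i)\cdot\partial_jx_i=\sum_j\partial_j\int\chi H_j\,dF(t).\tag{7}$$

Average (7) over the box. On the right, the fundamental theorem of calculus shows that replacing $F(t)$ by $\mu_t$ changes the average by $O(\epsilon/\sqrt\epsilon)$. Furthermore,
$$\partial_j\int H_j\,d\mu_t=\int(g-\bar g)f=\|f\|_p^p.$$
So the average of the right side is $N\|f\|_p^p+o(1)$.

Let $q=p/(p-1)$. Each $A_j$ is continuous and compactly supported, and $|A_j|=|g_j|$ on the circle. The measures $F(t)$ tend to the uniform measure on the circle in $W_1$, uniformly in $t$, $m$ and $\Pi$. Hence
$$\|A_j\|_{L_q(F(t))}\to\|g\|_q=\|f\|_p^{p-1}.$$
Hölder's inequality and (6) bound the left side of (7) by $(1+o(1))NL\|f\|_p^{p-1}\|f+a\|_p$. Therefore
$$L\ge(1-o(1))\frac{\|f\|_p}{\|f+a\|_p}.$$
Trigonometric polynomials are dense in $L_p$, so the supremum of this ratio over $f$ and $a$ is $h_p$. ∎

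For $p\ge2$ we rotate $k$ equally spaced atoms by one position. This is a closed loop of distributions that carries mass around the origin, yet it bounds a surface of very small area.

*Proof of Theorem 3.2(iii).* Fix an integer $k\ge1$. For $(s,t)\in[0,1]^2$, let $\mu_{s,t}$ be the law of
$$\exp\big(2\pi i(U_0+t+sU_1)/k\big),$$
where $U_0$ and $U_1$ are independent and uniform on $\{0,\dots,k-1\}$ and $[0,1]$. Put $F(s,t)=\Pi\mu_{s,t}$.

The family $\mu_{s,t}$ is $2\pi/k$-Lipschitz in each parameter in $W_\infty$. By (5), the particle velocities in each parameter have normalized $\ell_p$ norm at most $2\pi L/k$. The same holds along the boundary.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, zero on $[0,\frac14]$ and one on $[\frac12,\infty)$. Set $A=\chi(|x|)\nabla\theta$. Along the loop $t\mapsto F(0,t)$, define the circulation
$$\mathcal C=\int_0^1\frac1m\sum_iA(x_i)\cdot\dot x_i\,dt.$$

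**The circulation is small.** Apply Theorem 4.2(b). The sides $t=0$ and $t=1$ cancel. The side $s=1$ is constant, since $\mu_{1,t}$ is uniform on the circle.

The function $\operatorname{curl}A$ is bounded and supported in $\{|x|\le\frac12\}$. This set has mass at most $2\epsilon$ under $F(s,t)$, because $\mu_{s,t}$ lies on the unit circle. Since $p\ge2$, Hölder's inequality gives
$$|\mathcal C|\le C\epsilon^{1-2/p}L^2/k^2.\tag{8}$$

**The circulation is close to $2\pi/k$.** Fix a smooth $2\pi$-periodic function $\psi$ with $\psi'=1$ on $[-1,1]$, and let
$$H(x,t)=\chi(|x|)\,\psi\big(k\theta(x)-2\pi t\big).$$
This function is smooth and $1$-periodic in $t$, with $|\nabla_xH|\le Ck$ and $|\partial_tH|\le C$.

Call $x$ *good* at time $t$ if $|x|>\frac12$ and $k\theta(x)-2\pi t$ is within distance one of $2\pi\mathbb Z$. At a good point, $\nabla_xH=kA$ and $\partial_tH=-2\pi$. Every other point is at distance at least $1/(2k)$ from the support of $\mu_{0,t}$. So the particles that are not good have total mass at most $2k\epsilon$.

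The function $t\mapsto\int H(\cdot,t)\,dF(0,t)$ is Lipschitz and periodic, so its derivative integrates to zero. Comparing that derivative with $\frac1m\sum_i(kA(x_i)\cdot\dot x_i-2\pi)$ yields
$$|k\mathcal C-2\pi|\le C\int_0^1\frac1m\sum_{i\text{ not good}}\big(1+k|\dot x_i|\big)\,dt\le C'\big(k\epsilon+(k\epsilon)^bL\big).\tag{9}$$

Together, (8) and (9) give
$$2\pi\le C''\big(k\epsilon+(k\epsilon)^bL+\epsilon^{2b-1}L^2/k\big).$$
Take $k=\lceil\epsilon^{-1/(2b+1)}\rceil$ and write $y=L\epsilon^{2b^2/(2b+1)}$. Since $b\ge\frac12$, the right side is at most $2C''(\sqrt\epsilon+y+y^2)$. For small $\epsilon$, this forces $y\ge c$. ∎

### 4.4 Sliced Wasserstein Distances

The proof uses the local comparability of sliced and ordinary Wasserstein distances near a discrete measure, a phenomenon studied in [25].

*Proof of Proposition 3.3.* Projecting an optimal coupling gives $SW_p\le c_{d,p}W_p$ and $SW_p\le MW_p\le W_p$.

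Fix $\alpha\in\mathcal E_m$, and let $\beta\in\mathcal E_m$ tend to $\alpha$ in $SW_p$. The particles of $\beta$ stay bounded, because $SW_p(\beta,\delta_0)=c_{d,p}W_p(\beta,\delta_0)$. By the Cramér–Wold theorem, they can be labeled $y_i$ so that they converge to the particles $x_i$ of $\alpha$.

Outside a set of directions $\sigma$ whose measure tends to zero, $\sigma\cdot x_i$ is the projected atom of $\alpha$ nearest to $\sigma\cdot y_i$, for every $i$. For those directions this labeling is an optimal matching. Hence
$$SW_p(\alpha,\beta)^p\ge\big(c_{d,p}^p-o(1)\big)\frac1m\sum_i|x_i-y_i|^p\ge\big(c_{d,p}^p-o(1)\big)W_p(\alpha,\beta)^p.$$

Now let $\mu_s$ be a unit-speed $W_p$-geodesic in $\mathcal P(Q)$. Under either hypothesis, $s\mapsto\Pi\mu_s$ is continuous in $W_p$. Its pointwise Lipschitz constant is everywhere at most $L$ in the first case and $L/c_{d,p}$ in the second. On an interval, such a pointwise bound implies the same global bound. ∎

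### 4.5 Analysis of the Algorithm

*Proof of Theorem 3.4.* Constants $C$ depend only on $d$. Except at the root, the flows $f_e$ into a node $v$ sum to $M_v$. Except at level $J$, so do the flows out of $v$. By induction, $I_v\le M_v$ and $0\le g_e\le f_e$.

**Validity.** A node with no outflow receives a nonnegative number of particles. At any other node, the outflow is $I_v-\kappa$, and rounding loses at most one unit per incident edge. So all counts in Step 4 are nonnegative.

For $e=(u,v)$, let
$$\Lambda_e(g)=\lfloor g\rfloor(\delta_v-\delta_u)+\delta_{u+\{g\}(v-u)}-\delta_u.$$
Then
$$m\,\Pi\mu=m\delta_o+\sum_e\Lambda_e(g_e).\tag{10}$$
In particular, there are exactly $m$ particles. They lie in $Q$ by convexity.

Fix a $1$-Lipschitz function $\varphi$. The function $g\mapsto\int\varphi\,d\Lambda_e(g)$ is continuous at the integers and $|e|$-Lipschitz between them, so it is $|e|$-Lipschitz. It differs from $g(\varphi(v)-\varphi(u))$ by at most $2|e|$.

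**Lipschitz constant.** Use primes for a second input $\mu'$, and let
$$a_j=\sum_{e\in E_j}|g_e-g_e'|,\qquad b_j=\sum_{e\in E_j}|f_e-f_e'|,\qquad a_0=0.$$
For any choice of signs, $\sum_{e\in E_j}\pm h_uh_v$ is $C2^j$-Lipschitz on $Q$, because the supports have bounded overlap. Hence $b_j\le Cm2^jW_1(\mu,\mu')$.

At a node $u$, the vectors of outgoing flows satisfy $g=\lambda f$, where $\lambda\in[0,1]$ and $\lambda M_u=(I_u-\kappa)_+$. Therefore
$$\|g-g'\|_1\le\|f-f'\|_1+|\lambda-\lambda'|M_u,\qquad|\lambda-\lambda'|M_u\le|I_u-I_u'|+|M_u-M_u'|.$$
Summing over $u\in G_{j-1}$ gives $a_j\le a_{j-1}+2b_j$. By (10) and Kantorovich–Rubinstein duality,
$$W_1(\Pi\mu,\Pi\mu')\le\frac Cm\sum_{j=1}^J2^{-j}a_j\le\frac{4C}m\sum_{j=1}^J2^{-j}b_j\le C'J\,W_1(\mu,\mu').$$

**Error.** Each node before the last level holds back at most $\kappa$. So
$$\sum_{e\in E_j}(f_e-g_e)\le\kappa\sum_{i<j}|G_i|\le C2^{jd}.$$
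Also $|E_j|\le C2^{jd}$. In (10), replace every $\Lambda_e(g_e)$ by $f_e(\delta_v-\delta_u)$. This changes the integral of $\varphi$ by at most
$$\sum_e|e|\,(2+f_e-g_e)\le C\sum_{j=1}^J2^{j(d-1)}\le2C\,2^{J(d-1)}.$$
After the replacement, the sum telescopes to $\sum_{v\in G_J}M_v\varphi(v)$. This is within $Cm2^{-J}$ of $m\int\varphi\,d\mu$. Thus
$$\operatorname{err}(\Pi)\le C\big(2^{-J}+2^{J(d-1)}/m\big)\le2C\,2^{-J}.\qquad∎$$

*Proof of Corollary 3.5.* (a) The Lipschitz constant of $\Pi\mathcal T^\ell$ is at most $C_dJ\gamma^\ell$. For small $c_d$, both this constant and $\gamma^\ell$ are at most $1/2$. Banach's theorem gives a unique fixed point $\eta$, and
$$\bar W_1(\eta,\eta^*)\le\operatorname{err}(\Pi)+\gamma^\ell\,\bar W_1(\eta,\eta^*).$$
Rearranging gives the error bound.

(b) Let $\lambda=\gamma^\ell$. The particle map $\mu\mapsto(1/\lambda)_\#\Pi(\lambda_\#\mu)$ has error at most $\epsilon/\lambda$ and Lipschitz constant at most $1/\lambda$. If $\lambda\ge\sqrt\epsilon$, Theorem 3.2(i) gives $1/\lambda\ge\frac c2\log(1/\epsilon)$. Otherwise $\lambda<\sqrt\epsilon\le1/\log(1/\epsilon)$. ∎

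## 5 Discussion

An accurate particle projection that is non-expansive in a Wasserstein distance exists exactly when the reward is one-dimensional. In higher dimensions, the cost in $W_1$ is a logarithmic factor. Neither extra particles nor shared randomness removes it, but a doubly logarithmic number of Bellman steps offsets it.

For $p>1$ our upper and lower bounds do not match. In particular, for $1<p<2$ we do not know whether the constant must diverge for accurate maps that are not projections. Our lower bounds concern Lipschitz constants, so they do not rule out convergence proofs of a different kind. Finally, the $\ell$-step target in Corollary 3.5 can have many atoms, and we have not addressed the cost of computing it.
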